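# A self-adaptive inertial extragradient method with optimal complexity for pseudomonotone equilibrium problems of finite distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bifunction $f$ has distortion at most $K$ if $g(x)f(x,y)$ is monotone for some function $g$ with values in $[1,K]$. We introduce an inertial extragradient method for solvable pseudomonotone equilibrium problems in Hilbert space, where $f$ is convex and lower semicontinuous in its second argument and has Lipschitz-like constant $L$. The method uses none of $g$, $K$ and $L$. Apart from a start-up cost independent of $\varepsilon$, it produces an iterate with residual at most $\varepsilon$ within $O(\sqrt{1+\log K}\,LR/\varepsilon)$ iterations. Here $R$ bounds the initial distance to a solution and the initial step length. In infinite dimensions this order is optimal, even among randomized methods, for every $K$ and all sufficiently small $\varepsilon$. We also show that an affine operator that is pseudomonotone on an open convex subset of $\mathbb R^n$ is a positive multiple of a monotone operator. Consequently, every affine pseudomonotone variational inequality on a bounded closed convex set with nonempty interior can be solved in $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ iterations. When the distortion is finite on bounded sets, a viscosity version converges strongly, under the usual assumptions, to a common solution of the equilibrium problem and countably many multivalued demicontractive fixed point problems.

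**MSC:** 65K15; 47J25; 90C33; 90C60

**Keywords:** Equilibrium problems; Pseudomonotone; Inertial extragradient method; Self-adaptive method; Oracle complexity; Common fixed point

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem [2, 18] asks for $p\in C$ such that
$$f(p,y)\ge0\quad\forall y\in C.\tag{1.1}$$
Its solution set is written $EP(f)$. The choice $f_A(x,y)=\langle Ax,y-x\rangle$ gives the variational inequality for an operator $A$.

The basic method for pseudomonotone $f$ is the extragradient scheme of Quoc et al. [20]:
$$\begin{cases}y_n=\arg\min\{\lambda_nf(x_n,z)+\frac12\|z-x_n\|^2:z\in C\},\\ x_{n+1}=\arg\min\{\lambda_nf(y_n,z)+\frac12\|z-x_n\|^2:z\in C\}.\end{cases}\tag{1.2}$$
Hieu [11] replaced $C$ by a half-space in the second program, and Yang and Liu [26] chose $\lambda_n$ without using the Lipschitz-like constants of $f$. Jolaoso and Aphane [14] added an inertial term and a viscosity step. They stated a strong convergence theorem for common solutions of (1.1) and countably many multivalued fixed point problems. Their inertial term is meant to increase speed, but their theorem contains no rate. This raises the question whether a self-adaptive inertial method can be provably faster on pseudomonotone problems, and by how much.

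For Lipschitz pseudomonotone variational inequalities, the dimension-free bounds known to us for reaching residual $\varepsilon$ are of order $\varepsilon^{-2}$ [7, 23]. Under monotonicity, anchoring gives the optimal order $\varepsilon^{-1}$; see Diakonikolas [8] and Yoon and Ryu [28]. This extends to negatively comonotone operators with a small modulus [3, 15], but that class misses even simple pseudomonotone operators (Example 4.2).

Our starting point is the test problem $f(x,y)=(3-\|x\|)\langle x,y-x\rangle$ of [14, Example 4.2], which is a positive multiple of a monotone bifunction. We define the *distortion* of $f$ as the least $K$ for which $g(x)f(x,y)$ is monotone for some $g$ with values in $[1,K]$. The function $g$ is not available to the algorithm and need not be continuous, so methods for monotone problems cannot simply be applied to $gf$. Under assumptions (A1)–(A3) below, and with $EP(f)\neq\emptyset$, we prove the following.

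1. One method, which uses no constant of the problem, reaches residual $\varepsilon$ within $O(\sqrt{1+\log K}\,LR/\varepsilon)$ iterations plus a start-up term independent of $\varepsilon$. It retains the bound $O((LR/\varepsilon)^2)$ when $K=\infty$ (Theorem 3.6).
2. In infinite dimensions, no method improves on the order $\sqrt{1+\log K}\,LR/\varepsilon$ once $LR/\varepsilon\ge72(1+\log_2K)^{5/2}$ (Theorem 3.8).
3. Affine pseudomonotone operators have finite distortion on bounded sets that stay away from the boundary of their domain (Theorem 3.9). On bounded sets with nonempty interior, this gives the bound $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ with no hypothesis on the distortion (Corollary 3.10).
4. If the distortion is finite on bounded sets, the common solution problem of [14] has a strongly convergent method whose equilibrium residual is $o(1/n)$ after $n$ extragradient iterations (Theorem 3.11).

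Several ingredients have precedents. We minimize over balls, as in trust-region methods and in [5]. Our Lyapunov function is a local form of the gap function used for best-response dynamics [12] and for Frank–Wolfe methods [10]. The correspondence between anchoring and inertia is known [24]. Weighted monotonicity appears in demand theory [13], and the inertia of generalized monotone affine maps was studied in [6]. Our lower bound builds on the shift construction of [19] and the zero-chain technique of [4].

The closest complexity result that we know is due to Rudomanov et al. [22]. They treat monotone $(L_0,L_1)$-Lipschitz operators and obtain the exponent $6/5$ in $L_1R$, which is optimal up to logarithms. Clipping such an operator gives a Lipschitz operator of finite distortion on bounded sets, and our hard example arises in this way. In [22], however, the method evaluates the monotone operator itself.

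Section 2 collects preliminaries. Section 3 contains the algorithm and the theorems, and Sect. 4 gives examples. Throughout, $B(w,r)$ is a closed ball, $\log$ is the natural logarithm, and $\rightharpoonup$ denotes weak convergence.

## 2 Preliminaries

We assume the following throughout.

- **(A1)** $f(x,x)=0$, and $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **(A2)** $f(x,\cdot)$ is convex and lower semicontinuous on $C$.
- **(A3)** There is $L>0$ such that, for all $x,y,z\in C$,
$$f(x,z)\le f(x,y)+f(y,z)+\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).$$

Condition (A3) is the usual Lipschitz-like condition with $L=2\max\{c_1,c_2\}$. It holds for $f_A$ when $A$ is $L$-Lipschitz.

**Definition 2.1** A *weight* for $f$ on $X\subset C$ is a function $g:X\to(0,\infty)$ such that
$$g(x)f(x,y)+g(y)f(y,x)\le0\quad\forall x,y\in X.\tag{2.1}$$
The *distortion* $K(f,X)\in[1,\infty]$ is the infimum of the numbers $K$ for which there is a weight with values in $[1,K]$.

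The distortion can be read off from $f$. Call $x_0,\dots,x_n\in X$, $n\geq 0$, a *descending chain* if $f(x_i,x_{i-1})>0$ for $1\le i\le n$. By (A1), $f(x_{i-1},x_i)<0$. The *gain* of the chain is $\prod_{i=1}^n f(x_i,x_{i-1})/|f(x_{i-1},x_i)|$. The next lemma is a multiplicative version of Rockafellar's construction of a potential [21].

**Lemma 2.2** *$K(f,X)$ is the supremum of the gains of the descending chains in $X$. If it is finite, the infimum in Definition 2.1 is attained.*

*Proof* If $g$ is a weight, the gain of a chain is at most $g(x_0)/g(x_n)$. Conversely, suppose that the supremum $K$ is finite, and let $g(x)\in[1,K]$ be the supremum of the gains of chains starting at $x$. If $f(y,x)>0$, prefixing $x$ to chains starting at $y$ gives $g(x)\ge g(y)f(y,x)/|f(x,y)|$, which is (2.1). The case $f(x,y)>0$ is symmetric, and in the remaining case (2.1) is obvious. □

We measure accuracy by the regularized gap function [9, 16], normalized as
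$$\rho_\lambda(x)=\Big(2\lambda\sup_{z\in C}\big\{-f(x,z)-\tfrac\lambda2\|z-x\|^2\big\}\Big)^{1/2}.$$
The *residual* is $\rho=\rho_L$. If $C=H$ and $f=f_A$, then $\rho(x)=\|Ax\|$. In general, strong convexity gives $L\|x_n-y_n\|\le\rho(x_n)$ in (1.2) when $\lambda_n=1/L$.

Put $C(w,r)=C\cap B(w,r)$. For $x\in C$ with $\|x-w\|<r$, define
$$G(x,w,r)=-\min_{z\in C(w,r)}f(x,z)\ge0,\qquad \Delta_r(x)=G(x,x,r)/r.$$
The minimum exists by weak compactness.

**Lemma 2.3** *Let $x,z\in C$ and $\|x-w\|<r$. Then:*

1. *$\rho(x)^2\le\max\{2Lr\Delta_r(x),\Delta_r(x)^2\}$.*
2. *$-f(x,z)\le\rho(x)\max\{\|z-x\|,\rho(x)/L\}$.*
3. *$G(x,w,r)\ge(r-\|x-w\|)\Delta_r(x)$ and $\Delta_{r/2}(x)\le2\Delta_r(x)$.*
4. *$\rho_\lambda\le\rho_\mu\le\sqrt{\mu/\lambda}\,\rho_\lambda$ for $0<\lambda\le\mu$.*

*Proof* Convexity gives
$$f(x,x+t(z-x))\le tf(x,z),\quad 0\le t\le1.\tag{2.2}$$
Hence $-f(x,z)\le\Delta_r(x)\max\{r,\|z-x\|\}$, which implies (1).

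For every $s>0$ we have $s\Delta_s(x)\le\rho(x)^2/(2L)+Ls^2/2$. Taking $s=\rho(x)/L$, or $s\to0$ if $\rho(x)=0$, gives (2).

The first part of (3) follows from (2.2) and $B(x,r-\|x-w\|)\subset B(w,r)$. The second follows from $B(x,r/2)\subset B(x,r)$.

The first inequality in (4) follows from (2.2) with $t=\lambda/\mu$. The second holds because the supremum defining $\rho_\lambda$ is nonincreasing in $\lambda$. □

**Lemma 2.4** *Suppose that $C$ meets the interior of $B(w,r)$, and let $y$ minimize $f(x,\cdot)$ on $C(w,r)$. There is a multiplier $m\ge0$, with $\|y-w\|=r$ if $m>0$, such that*
$$f(x,z)\ge f(x,y)+\frac mr\langle w-y,z-y\rangle\quad\forall z\in C.\tag{2.3}$$
*For $z\in C(w,r)$, the last term is at least $\frac m{2r}\|z-y\|^2$.*

*Proof* The indicator of the ball is continuous at a point of $C$, so the subdifferential sum rule gives (2.3). The last assertion follows from $2\langle w-y,z-y\rangle=\|w-y\|^2+\|z-y\|^2-\|z-w\|^2$. □

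**Lemma 2.5** *$EP(f)=\{p\in C:f(y,p)\le0\ \forall y\in C\}$. In particular, $EP(f)$ is closed and convex.*

*Proof* One inclusion is (A1). If $f(y,p)\le0$ for all $y$, then (A3) applied to $(y,p,y)$ gives $f(p,y)\ge-L\|y-p\|^2$ for all $y$. Letting $t\to0$ in (2.2) gives $f(p,y)\ge0$. □

**Lemma 2.6** ([25]) *Let $a_j\ge0$ satisfy $a_{j+1}\le(1-t_j)a_j+t_jb_j$, where $t_j\in(0,1)$, $\sum t_j=\infty$ and $\limsup b_j\le0$. Then $a_j\to0$.*

## 3 Main results

The method prescribes the length of each step through a radius $r_n$. It adapts both this radius and the inertial factor $\theta_n$.

---

**Algorithm 3.1: Self-adaptive inertial extragradient method**

**Step 0.** Choose $x_1\in C$ and $r_1>0$. Set $w_1=x_1$, $\ell_1=2$ and $n=1$.

**Step 1.** Compute
$$y_n\in\arg\min_{z\in C(w_n,r_n)}f(x_n,z),\qquad x_{n+1}\in\arg\min_{z\in C(w_n,r_n)}f(y_n,z).$$
Let $m_n$ be a multiplier of the second program, as in Lemma 2.4.

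**Step 2.** Put $\theta_n=1-1/\ell_n$ and
$$\bar w_{n+1}=w_n+\theta_n(x_{n+1}-x_n).$$
Call the iteration *regular* if $m_n>0$, $f(x_{n+1},x_n)>0$, and
$$f(y_n,x_{n+1})\ge-m_nr_n/4,\tag{3.1}$$
$$-f(x_n,x_{n+1})\,G(x_{n+1},\bar w_{n+1},r_n)\le\theta_nf(x_{n+1},x_n)\,G(x_n,w_n,r_n).\tag{3.2}$$

**Step 3.** Apply the first rule whose condition holds. To *restart* means to set $w_{n+1}=x_{n+1}$. Parameters that are not mentioned keep their values.

- (a) If the iteration is not regular, set $r_{n+1}=r_n/2$ and $\ell_{n+1}=2$, and restart.
- (b) If $\|x_{n+1}-\bar w_{n+1}\|>r_n/2$, set $\ell_{n+1}=2\ell_n$ and restart.
- (c) If $2\ell_n$ iterations have been performed since the last restart (or since the start), set $\ell_{n+1}=\max\{2,\ell_n/2\}$ and restart.
- (d) Otherwise, set $w_{n+1}=\bar w_{n+1}$.

Replace $n$ by $n+1$ and return to Step 1.

---

**Remark 3.2** (i) Step 3 ensures $\|x_n-w_n\|\le r_n/2$. Since $x_{n+1}-\bar w_{n+1}=(1-\theta_n)(x_{n+1}-w_n)+\theta_n(x_n-w_n)$, we have
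$$r_n-\|x_{n+1}-\bar w_{n+1}\|\ge\theta_n(r_n-\|x_n-w_n\|)>0.\tag{3.3}$$
Thus the algorithm is well defined.

(ii) An iteration uses two new sections of $f$, namely $f(y_n,\cdot)$ and $f(x_{n+1},\cdot)$. The program on the left of (3.2) also supplies $y_{n+1}$, unless there is a restart. A program with multiplier $m>0$ is a proximal step from $w_n$ with stepsize $r_n/m$. For $C=H$ and $f=f_A$, away from zeros of $A$, Step 1 reads
$$y_n=w_n-r_n\frac{Ax_n}{\|Ax_n\|},\qquad x_{n+1}=w_n-r_n\frac{Ay_n}{\|Ay_n\|}.$$

A *phase* is a block of iterations between consecutive restarts. Its starting point is its *anchor*, and the value of $\ell_n$ during it is its *period*. A *stage* is a maximal block of iterations with the same radius.

We first show that the radius is halved only at approximate solutions.

**Lemma 3.3** *If iteration $n$ is not regular, then $\Delta_{r_n}(x_{n+1})\le57Lr_n$. Hence $\rho(x_{n+1})\le57Lr_n$.*

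*Proof* Drop the index $n$, and write $x^+=x_{n+1}$, $w^+=\bar w_{n+1}$ and $\delta=\|x^+-y\|$. Let $m'$ be a multiplier of the first program. The points $x,y,x^+$ are at mutual distance at most $2r$. By (A3) and (2.3), for all $z\in C$,
$$f(y,z)\ge\frac{m'}r\langle w-y,z-y\rangle-\frac L2\big(4r^2+\|z-y\|^2\big),\tag{3.4}$$
$$f(x^+,z)\ge f(y,z)-f(y,x^+)-\frac L2\big(\delta^2+\|z-x^+\|^2\big),\tag{3.5}$$
$$f(x^+,z)\ge\frac mr\langle w-x^+,z-x^+\rangle-\frac L2\big(\delta^2+\|z-x^+\|^2\big).\tag{3.6}$$

Let $z\in C(x^+,r)$. If $m\le16Lr$, then (3.6) gives $f(x^+,z)\ge-19Lr^2$. If $m'\le16Lr$, then (3.4), (3.5), $f(y,x^+)\le f(y,y)=0$ and $\|z-y\|\le3r$ give
$$f(x^+,z)\ge-\big(48+\tfrac{13}2+\tfrac52\big)Lr^2=-57Lr^2.$$
It remains to prove that the iteration is regular when $m,m'>16Lr$.

In that case, (3.4) and Lemma 2.4 give $f(y,x^+)\ge-4Lr^2\ge-mr/4$, which is (3.1). Put
$$u=(w-x^+)/r,\qquad\alpha=f(x^+,x),\qquad\beta=-f(x,x^+).$$
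Then $\|u\|=1$ and $\langle u,x-x^+\rangle=r+\langle u,x-w\rangle\ge r/2$. So (3.6) gives $\alpha\ge mr/2-4Lr^2\ge4Lr^2>0$. By (A1), $\beta>0$. By (A3) applied to $(x,x^+,x)$, and by Lemma 2.4,
$$\beta\le\alpha+4Lr^2\le2\alpha,\qquad G(x,w,r)\ge\beta+\frac{m'}{2r}\delta^2\ge\beta+8L\delta^2.\tag{3.7}$$

The right side of (3.6) is concave and continuous in $z\in H$. By the Hahn–Banach sandwich theorem, some affine function $\langle v,z-x^+\rangle+c$ lies above it on $H$ and below $f(x^+,\cdot)$ on $C$. These two properties give
$$\frac{\|v-mu\|^2}{2L}-\frac{L\delta^2}2\le c\le0.$$
Therefore
$$\|v-mu\|\le L\delta,\qquad f(x^+,z)\ge\langle v,z-x^+\rangle-\tfrac L2\delta^2\quad\forall z\in C.\tag{3.8}$$
In particular, $\langle v,u\rangle\ge14Lr$ and $\|v\|^2-\langle v,u\rangle^2\le L^2\delta^2$. It follows that $r(\|v\|-\langle v,u\rangle)\le L\delta^2/28$.

Since $x^+-w^+=-ru+\theta(x-x^+)$, two applications of (3.8) yield
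$$\begin{aligned}G(x^+,w^+,r)&\le\langle v,x^+-w^+\rangle+r\|v\|+\tfrac L2\delta^2\\&=\theta\langle v,x-x^+\rangle+r(\|v\|-\langle v,u\rangle)+\tfrac L2\delta^2\le\theta\alpha+2L\delta^2.\end{aligned}$$
Using (3.7) and $\theta\ge1/2$, we obtain
$$\beta\,G(x^+,w^+,r)\le\theta\alpha\beta+4\alpha L\delta^2\le\theta\alpha(\beta+8L\delta^2)\le\theta\alpha\,G(x,w,r).$$
This is (3.2), so the iteration is regular. The bound on $\rho$ follows from Lemma 2.3(1). □

A phase makes progress in two ways. It moves closer to every solution, and it controls a weighted residual that the algorithm cannot observe.

**Lemma 3.4** *Consider a phase with anchor $a$, radius $r$ and period $\ell$. Suppose that its first $k\ge1$ iterations are regular and produce $x^1,\dots,x^k$. Let $p\in EP(f)$.*

1. *We have $\|x^k-p\|^2\le\|a-p\|^2-r^2/2$. If the phase ends at $x^k$ by rule (b), then also $\|x^k-p\|^2\le\|a-p\|^2-\ell^2r^2/32$.*
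2. *If $g$ is a weight on $\{a,x^1,\dots,x^k\}$, then $g(x^k)\Delta_r(x^k)\le g(a)\Delta_r(a)$. If the phase ends at $x^k$ by rule (c), then $g(x^k)\Delta_r(x^k)\le e^{-1}g(a)\Delta_r(a)$.*

*Moreover, all iterates of Algorithm 3.1 satisfy*
$$\|x_n-p\|\le\|x_1-p\|+3r_1.\tag{3.9}$$

*Proof* Put $x^0=a$. By induction, the centres computed in Step 2 are $w^i=\theta x^i+(1-\theta)a$.

(1) In a regular iteration we have $m>0$, $\|x^+-w\|=r$ and $f(y,p)\le0$. Thus (2.3) and (3.1) give $\langle w-x^+,p-x^+\rangle\le r^2/4$, that is,
$$\|x^+-p\|^2\le\|w-p\|^2-r^2/2.$$
Put $E_i=\|a-p\|^2-\|x^i-p\|^2$ and $d_i=\|x^i-a\|$. Expanding $\|w^i-p\|^2$ and using $\|x^{i+1}-w^i\|=r$, we get
$$E_{i+1}\ge\theta E_i+\frac{\theta d_i^2}\ell+\frac{r^2}2,\qquad d_{i+1}\le\theta d_i+r.$$
So $E_k\ge r^2/2$.

We claim that $E_i\ge d_i^3/(4\ell r)$. This holds for $i=0$. Since $(t+r)^3\le t^3+4t^2r+4r^3$ for $t\geq0$, and $\ell\ge2$, the claim for $i$ gives
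$$\frac{d_{i+1}^3}{4\ell r}\le\frac{\theta d_i^3}{4\ell r}+\frac{\theta d_i^2}\ell+\frac{r^2}\ell\le E_{i+1}.$$
Under rule (b) we have $d_k/\ell=\|x^k-w^k\|>r/2$, so $E_k\ge\ell^2r^2/32$.

(2) By (2.1), $0<g(x^+)f(x^+,x)\le-g(x)f(x,x^+)$. Together with (3.2), this gives
$$g(x^{i+1})G(x^{i+1},w^{i+1},r)\le\theta\,g(x^i)G(x^i,w^i,r).$$
Iterating and applying Lemma 2.3(3), we obtain
$$(r-\|x^k-w^k\|)\,g(x^k)\Delta_r(x^k)\le\theta^kr\,g(a)\Delta_r(a).$$
By (3.3), the first factor is at least $\theta^kr$. Under rule (c) it is at least $r/2$, while $\theta^k=\theta^{2\ell}\le e^{-2}$. As $2e^{-2}<e^{-1}$, both assertions follow.

Finally, an irregular iteration moves the iterate by at most $3r_n/2$ and then halves the radius. These moves total at most $3r_1$, so (1) implies (3.9). □

From now on, fix $p\in EP(f)$ and put
$$R=\|x_1-p\|+3r_1.$$

**Lemma 3.5** *Consider the first $T$ iterations of a stage with radius $r$, and put $\nu=R/r$. Among the phases preceding the one that contains the $T$th iteration, let $J$ be the number that end by rule (c). Then*
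$$J\le2\nu^2,\qquad T\le71\nu+40\nu\sqrt J.$$

*Proof* Each preceding phase ends by rule (b) or (c); we call it a (b)-phase or a (c)-phase. Summing Lemma 3.4(1) over these phases shows that $J\le2\nu^2$. It also shows that the squares of the periods of the (b)-phases sum to at most $32\nu^2$.

Let $U$ be the sum of the periods of the (b)-phases. Set aside the first (b)-phase of each period. Their periods are distinct powers of two, with sum at most $2\sqrt{32}\,\nu$. Between two (b)-phases of period $\ell$ there is a (c)-phase of period $2\ell$, so at most $J$ of the (b)-phases remain. The Cauchy–Schwarz inequality now gives
$$U\le\sqrt{32}\,\nu\,(2+\sqrt J).$$

Let $V$ be the sum of the periods of the (c)-phases with period at least $4$, and let $\ell^*$ be the period of the last phase. Summing the changes of the period gives $\ell^*-2=U-V/2$, so $V+\ell^*\le2U+4$. All periods together therefore sum to at most $3U+2J+4$.

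A phase has at most twice as many iterations as its period, so $T\le6U+4J+8$. The result follows from $J\le\sqrt2\,\nu\sqrt J$ and $\nu\ge3$. □

We can now prove the main theorem.

**Theorem 3.6** *Assume (A1)–(A3), let $p\in EP(f)$, and put $R=\|x_1-p\|+3r_1$ and $K=K(f,C(p,R))$. For $0<\varepsilon\le Lr_1$, let $N(\varepsilon)$ be the number of iterations that Algorithm 3.1 performs before it first reaches an iterate with $\rho(x_n)\le\varepsilon$. There is an absolute constant $c$ such that*
$$N(\varepsilon)\le c\,\frac{LR}\varepsilon\sqrt{1+\log K}+c\,\frac R{r_1}\sqrt{\log\Big(1+\frac{\rho(x_1)}{Lr_1}\Big)}.\tag{3.10}$$
*Moreover, $N(\varepsilon)\le c(LR/\varepsilon)^2$, whether or not $K$ is finite.*

*Proof* Suppose that $\rho(x_n)>\varepsilon$ for $n=1,\dots,T$. We bound $T$ by dividing these iterations into stages.

To a stage of radius $r$ assign the number $s=114Lr/\varepsilon$. For the first stage, $s>1$ by hypothesis. Any later stage starts at a point $b$ with $\varepsilon<\rho(b)\le114Lr$, by Lemma 3.3, so again $s>1$. The values of $s$ form a geometric progression with ratio $1/2$, and $\nu=114LR/(\varepsilon s)$.

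By Lemma 3.5, a stage contributes at most $71\nu+40\sqrt2\,\nu^2\le81\nu^2$ iterations. Summing over $s$ proves the last assertion.

Now let $K<\infty$, and take a weight $g:C(p,R)\to[1,K]$. By (3.9), it is defined at every iterate. Fix a stage, with starting point $b$, and let $a$ be the anchor of its last phase among the iterations considered. Lemma 3.4(2) gives
$$e^J\Delta_r(a)\le K\Delta_r(b).$$
Since $\rho(a)>\varepsilon$, Lemma 2.3(1) gives
$$\Delta_r(a)>\min\{\varepsilon,\varepsilon^2/(2Lr)\}\ge114Lr/s^2.$$

If the stage is not the first, then $\Delta_r(b)\le2\Delta_{2r}(b)\le228Lr$ by Lemmas 2.3(3) and 3.3. Hence
$$J\le\log(2K)+2\log s.$$
For the first stage, Lemma 2.3(2) gives $\Delta_{r_1}(x_1)\le Lr_1e^{2\Lambda}$, where $\Lambda=\log(1+\rho(x_1)/(Lr_1))$. The same bound on $J$ then holds with $2\Lambda$ added.

By Lemma 3.5,
$$T\le\frac{114LR}\varepsilon\sum_s\frac{71+40\sqrt{\log(2K)}+40\sqrt{2\log s}}s+\frac{40R}{r_1}\sqrt{2\Lambda}.$$
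The sums of $1/s$ and of $\sqrt{\log s}/s$ over the progression are bounded by absolute constants. This proves (3.10). □

We next show that the factor $\sqrt{1+\log K}$ is necessary. The hard operator reveals one new coordinate per evaluation.

**Lemma 3.7** *Let $q\ge k\ge1$ be integers and let $n=kq^2$. There is a $4$-Lipschitz operator $A:\mathbb R^n\to\mathbb R^n$ with the following properties.*

1. *$K(f_A,\mathbb R^n)\le2^{k-1}$, and $A$ has a zero of norm $9q^2\sqrt k$.*
2. *If $1\le t\le n$ and $|x_i|\le1/(2n)$ for all $i\ge t$, then $\|Ax\|\ge1$, $Ax=A(x_1,\dots,x_t,0,\dots,0)$, and $(Ax)_i=0$ for $i>t$.*

*Proof* **Construction.** Divide the coordinates into $k$ consecutive blocks of length $q^2$, and write $v^j$ for the $j$th block of $v$. Put $W_j=2^{k-j}$, and $\omega_i=W_j$ for $i$ in block $j$. Define
$$s_i(v)=\sum_{l\le i}v_l/\omega_l,\qquad Pv=(s_i(v))_{i=1}^n,\qquad\sigma_j(v)=s_{jq^2}(v).$$
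We have $v_i=\omega_i(s_i-s_{i-1})$ with $s_0=0$, and $(\omega_i)$ is nonincreasing. Hence
$$\langle Pv,v\rangle=\frac12\sum_i\frac{v_i^2}{\omega_i}+\frac12\sum_i\omega_i(s_i^2-s_{i-1}^2)\ge\sum_j\frac{\|v^j\|^2}{2W_j}.\tag{3.11}$$
By the Cauchy–Schwarz inequality,
$$\sigma_j(v)\le2q\|v\|/W_j.\tag{3.12}$$

Let $\psi(t)=\int_0^t\min\{\log(1+s),k\}\,ds$. Define the convex functions
$$h_j(v)=\max\{0,\ \psi(\|v^j\|)+2kW_j(q-\sigma_j(v))\},\qquad h=\sum_jh_j.$$
Let $v\ge0$. Then $0\le\psi(\|v^j\|)\le kW_j\sigma_j(v)$. So the second entry of the maximum is positive if $\sigma_j(v)<q$, and negative if $\sigma_j(v)>2q$. Every $\xi\in\partial h(v)$ has the form
$$\xi_i=\tau_j\psi'(\|v^j\|)\frac{v_i}{\|v^j\|}-2k\sum_{l\ge j}\tau_l\frac{W_l}{W_j}\qquad(i\text{ in block }j),\tag{3.13}$$
where the first term is zero if $v^j=0$. Here $\tau_j\in[0,1]$, with $\tau_j=1$ if $\sigma_j(v)<q$ and $\tau_j=0$ if $\sigma_j(v)>2q$. In particular, $-4k\le\xi_i\le k$.

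Put $b_i=5q-i/n$. The operator $P+\partial h+N_{\mathbb R^n_+}$ is maximal monotone, and it is strongly monotone by (3.11). Thus
$$Fx=-(P+\partial h+N_{\mathbb R_+^n})^{-1}(b-x)$$
defines a single-valued, monotone, $2W_1$-Lipschitz operator on $\mathbb R^n$. The vector $v=-Fx$ is the unique $v\ge0$ such that, for some $\xi\in\partial h(v)$,
$$s_i(v)+\xi_i\ge b_i-x_i\ \text{ for all } i,\quad\text{with equality if }v_i>0.\tag{3.14}$$

Set
$$g(x)=\min\{W_1,\max\{1,\|Fx\|\}\},\qquad Ax=Fx/g(x).$$
Then $g$ is a weight for $f_A$ with values in $[1,2^{k-1}]$. At $x=(9q,\dots,9q)$, the vector $v=0$ satisfies (3.14). This proves (1).

**Lipschitz continuity.** Let $v=-Fx$, $\tilde v=-F\tilde x$ and $\mu=\max\{1,\|v\|,\|\tilde v\|\}$. The product $\langle v-\tilde v,\tilde x-x\rangle$ is a sum of nonnegative contributions from $P$, from each $\partial h_j$, and from the normal cone. We bound it block by block.

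If $W_j\le2\mu$, the $j$th term in (3.11) contributes at least $\|v^j-\tilde v^j\|^2/(4\mu)$.

If $W_j>2\mu$, then (3.12) gives $\tau_j=1$ at both $v$ and $\tilde v$. At a point of norm $t\le\mu<W_1$, the Hessian of $\psi(\|\cdot\|)$ has eigenvalues $1/(1+t)$ and $\log(1+t)/t$, both at least $1/(2\mu)$. So $\partial h_j$ contributes at least $\|v^j-\tilde v^j\|^2/(2\mu)$.

Therefore $\|v-\tilde v\|\le4\mu\|x-\tilde x\|$. Combining this with the global constant $2W_1$ gives
$$\|Fx-F\tilde x\|\le4\max\{g(x),g(\tilde x)\}\|x-\tilde x\|.$$
The map $z\mapsto z/\min\{W_1,\max\{1,\|z\|\}\}$ has pointwise Lipschitz constant at most $1/g(x)$ at $z=Fx$. Since $g$ is continuous, $A$ has pointwise Lipschitz constant at most $4$ everywhere. Hence $A$ is $4$-Lipschitz.

**Proof of (2).** Let $v=-Fx$. By (3.14), $s_t(v)\ge b_t-x_t-k>2q$. Thus $\tau_j=0$ for the block containing $t$ and for all later blocks, and (3.13) gives $\xi_i=0$ for $i\ge t$. Consequently,
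$$s_t(v)\ge b_t-x_t\ge b_i+\frac1{2n}\ge b_i-x_i\quad(i>t).\tag{3.15}$$
If $v_i>0$ for some $i>t$, then $b_i-x_i=s_i(v)>s_t(v)$, contradicting (3.15). So $v_i=0$ for $i>t$.

By (3.15), the same pair $(v,\xi)$ satisfies (3.14) after $x_{t+1},\dots,x_n$ are replaced by zero. Hence $Fx$ and $Ax$ are unchanged by this replacement. Finally, $\sigma_k(v)>2q$ and (3.12) give $\|v\|>1$, so $\|Ax\|\ge1$. □

By a *method* we mean a rule generating points $X_1,X_2,\dots\in H$, where $X_t$ is a measurable function of a random seed and of $AX_1,\dots,AX_{t-1}$. Knowing $AX_t$ is equivalent to knowing the entire section $f_A(X_t,\cdot)$.

**Theorem 3.8** *Let $H$ be infinite dimensional, $1\le K<\infty$ and $k=1+\lfloor\log_2K\rfloor$. Let $L,R_0,\varepsilon>0$ satisfy $LR_0/\varepsilon\ge72k^{5/2}$. For every method there is an $L$-Lipschitz operator $\hat A:H\to H$, with $K(f_{\hat A},H)\le K$ and a zero in $B(0,R_0)$, such that with probability at least $9/10$,*
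$$\|\hat AX_t\|>\varepsilon\quad\text{for all }t\le\frac{\sqrt k\,LR_0}{288\,\varepsilon}.$$

*Proof* Put $q=\lfloor(LR_0/(72\varepsilon\sqrt k))^{1/2}\rfloor$. Then $q\ge k$ and $n=kq^2\ge\sqrt k\,LR_0/(288\varepsilon)$. Take $A$ from Lemma 3.7 and put $\lambda=L/(8\varepsilon)$. For orthonormal $u_1,\dots,u_n\in H$, let $Uz=\sum z_iu_i$ and
$$\hat Ax=2\varepsilon\,UA(\lambda U^*x).$$
This operator is $L$-Lipschitz, has distortion at most $K$, and has a zero of norm $9q^2\sqrt k/\lambda\le R_0$.

We choose the $u_t$ successively from a fixed infinite orthonormal sequence, using a simulated run of the method. Suppose that $u_1,\dots,u_{t-1}$ and the first $t-1$ simulated answers have been defined. They determine random points $\tilde X_1,\dots,\tilde X_t$. An orthonormal sequence tends weakly to zero. By dominated convergence, it therefore has an unused member $u_t$ with
$$\mathbb P\Big(\max_{s\le t}\lambda|\langle\tilde X_s,u_t\rangle|>\frac1{2n}\Big)\le\frac1{10n}.$$
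Define the $t$th simulated answer as $2\varepsilon\sum_{i\le t}(Az)_iu_i$, where
$$z=\lambda\big(\langle\tilde X_t,u_1\rangle,\dots,\langle\tilde X_t,u_t\rangle,0,\dots,0\big).$$

With probability at least $9/10$, we have $\lambda|\langle\tilde X_s,u_t\rangle|\le1/(2n)$ for all $s\le t\le n$. On this event, Lemma 3.7(2) shows that each simulated answer equals $\hat A\tilde X_t$ and has norm at least $2\varepsilon$. By induction, the simulated run is then the true run on $\hat A$. □

For these problems, Algorithm 3.1 with $x_1=0$ and $r_1=R_0$ has $R\le4R_0$ and $\rho(x_1)\le Lr_1$. So the bounds in Theorems 3.6 and 3.8 agree up to an absolute factor.

For affine operators, the existence of a weight is automatic.

**Theorem 3.9** *Let $Ax=Mx+b$, with $M$ bounded and linear, and suppose that $f_A$ is pseudomonotone on a nonempty open convex set $\Omega\subset H$.*

1. *If $\dim H<\infty$, there are an affine function $a$, positive on $\Omega$, and $\gamma\in(0,2]$ such that $a^{-\gamma}A$ is monotone on $\Omega$.*
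2. *In any dimension, if $X$ has diameter at most $d$ and its open $\eta$-neighbourhood lies in $\Omega$, then $K(f_A,X)\le(1+d/\eta)^2$.*

*Proof* (1) Put $M_s=(M+M^*)/2$ and $Q(v)=\langle M_sv,v\rangle$. Pseudomonotonicity at the points $x$ and $x+tv$, for small $t>0$, gives
$$x\in\Omega,\ \langle Ax,v\rangle=0\ \Longrightarrow\ Q(v)\ge0.\tag{3.16}$$
If $Q\ge0$, take $a=1$. Otherwise (3.16) shows that $M_s$ has exactly one negative eigenvalue, counted with multiplicity. Thus $\{Q<0\}$ consists of two open convex cones $\pm\Gamma$. By (3.16), $\langle Ax,v\rangle$ does not vanish on the connected set $\Omega\times\Gamma$, and we may assume that it is positive there.

The closure $\overline\Gamma$ contains the subspace $\ker M_s$. For $v$ in this subspace, $\langle Ax,v\rangle$ therefore vanishes on $\Omega$. Hence $M^*v=0$, $\langle b,v\rangle=0$ and $Mv=2M_sv-M^*v=0$. Projecting onto $(\ker M_s)^\perp$, we may assume that $M_s$ is invertible. Then $\overline\Gamma$ is a closed pointed convex cone with nonempty interior.

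Let $Z=M_s^{-1}(M^*-M_s)$. Since $M_sZ$ is skew-symmetric, $\exp(tZ)$ preserves $Q$, and by continuity in $t$ it preserves $\Gamma$. For $\mu>\|Z\|$, the matrix
$$(\mu I-Z)^{-1}=\int_0^\infty \exp(-\mu t)\exp(tZ)\,dt$$
thus preserves $\overline\Gamma$. The Perron–Frobenius theorem for cones [1, Chap. 1] states that the spectral radius of such a matrix is an eigenvalue with an eigenvector $u$ in the cone. So $Zu=su$ for a real $s$, and the spectral radius is $1/(\mu-s)$. As $Z$ is similar to $-Z^*$, the number $-s$ is also an eigenvalue of $Z$. Hence $1/(\mu+s)\le1/(\mu-s)$, that is, $s\ge0$.

Set $a(x)=\langle Ax,u\rangle$ and $\gamma=2/(1+s)$. The function $a$ is nonnegative on the open set $\Omega$, and its gradient $M^*u=(1+s)M_su$ is nonzero. So $a>0$ on $\Omega$. For $x\in\Omega$ and any $v$, put $t=\langle Ax,v\rangle/a(x)$. Then
$$a(x)^\gamma\langle D(a^{-\gamma}A)(x)v,v\rangle=Q(v)-2t\langle M_su,v\rangle=Q(v-tu)-t^2Q(u).$$
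This is nonnegative, because $Q(u)\le0$ and (3.16) applies to $v-tu$. Therefore $a^{-\gamma}A$ is monotone.

(2) By Lemma 2.2, it suffices to consider finite $X$. Compress $A$ to the span of $X$ and apply (1) there. For $x\in X$, positivity of $a$ on the open ball of radius $\eta$ about $x$ gives $a(x)\ge\eta\|\nabla a\|$. So $a(y)\le(1+d/\eta)a(x)$ for all $x,y\in X$, and (2) follows from $\gamma\le2$. □

**Corollary 3.10** *Let $C$ have diameter $d<\infty$ and contain a ball $B(x_1,\eta)$. Let $A$ be affine and $L$-Lipschitz, with $f_A$ pseudomonotone on $C$ and $\|Ax\|\le A_0$ on $C$. For $0<\varepsilon\le Ld$, put*
$$\delta=\frac{\varepsilon^2}{4Ld(A_0+Ld)},\qquad C_\delta=\delta x_1+(1-\delta)C.$$
*Then Algorithm 3.1, run on $C_\delta$ from $x_1$ with $r_1=d$, produces a point whose residual on $C$ is at most $\varepsilon$ within*
$$O\Big(\frac{Ld}\varepsilon\sqrt{\log\frac d{\eta\delta}}\Big)$$
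*iterations. The implied constant is absolute.*

*Proof* A continuous pseudomonotone variational inequality on a nonempty bounded closed convex subset of $H$ has a solution [27]. The open $\delta\eta$-neighbourhood of $C_\delta$ lies in the interior of $C$, so $K(f_A,C_\delta)\le(1+d/(\delta\eta))^2$. We also have $R\le4d$ and $\rho(x_1)\le A_0$. Thus Theorem 3.6 gives, within the stated number of iterations, a point $x$ with residual at most $\varepsilon/2$ on $C_\delta$.

Replacing $z\in C$ by $\delta x_1+(1-\delta)z$ changes $\langle Ax,x-z\rangle-\frac L2\|z-x\|^2$ by at most $\delta d(A_0+Ld)$. So the squared residual on $C$ is at most $\varepsilon^2/4+\varepsilon^2/2$. □

We finally turn to the common solution problem of [14]. For $i\ge1$, let $S_i$ map $H$ into its nonempty closed bounded subsets. Write $F(S_i)=\{x:x\in S_ix\}$, and let $\mathcal H$ be the Hausdorff distance. We assume the following.

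- **(C1)** There is $\kappa_i\in[0,1)$ such that, for $p\in F(S_i)$ and $x\in H$, we have $S_ip=\{p\}$ and $\mathcal H(S_ix,S_ip)^2\le\|x-p\|^2+\kappa_i\operatorname{dist}(x,S_ix)^2$.
- **(C2)** If $z_j\rightharpoonup z$, $v_j\in S_iz_j$ and $z_j-v_j\to0$, then $z\in F(S_i)$.
- **(C3)** $Sol=EP(f)\cap\bigcap_iF(S_i)\ne\emptyset$, and $\phi:H\to H$ is a contraction with constant $\tau<1$.
- **(C4)** $\delta_j\in(0,1)$, $\delta_j\to0$, $\sum\delta_j=\infty$, and $0<\epsilon_j=o(\delta_j)$.

Choose $u_1\in H$ and put $n_0=1$. Given $u_j$, take an integer
$$n_j\ge\max\{2n_{j-1},\ (1+\rho_1(P_Cu_j))/\epsilon_j^2\}.$$
Run $n_j$ iterations of Algorithm 3.1 from $P_Cu_j$ with initial radius $\epsilon_j$. Among the $n_j+1$ iterates, let $z_j$ be one that minimizes $\rho_1$. Choose $v_{j,i}\in S_iz_j$ and set
$$t_j=z_j-\sum_{i\le j}\frac{1-\kappa_i}{2^{i+1}}(z_j-v_{j,i}),\qquad u_{j+1}=\delta_j\phi(u_j)+(1-\delta_j)t_j.\tag{3.17}$$
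The last formula is the viscosity step of Moudafi [17].

**Theorem 3.11** *Assume (A1)–(A3) and (C1)–(C4), and suppose that $f$ has finite distortion on bounded subsets of $C$. Then $u_j$ and $z_j$ converge strongly to the unique point $\bar x=P_{Sol}\phi(\bar x)$, and*
$$\rho(z_j)=o\Big(\frac1{n_1+\dots+n_j}\Big).$$

*Proof* By (C1), every $p\in F(S_i)$ satisfies
$$2\langle z-v,z-p\rangle\ge(1-\kappa_i)\|z-v\|^2\quad\forall z\in H,\ v\in S_iz.\tag{3.18}$$
Conversely, (3.18) with $z=p$ forces $p\in F(S_i)$. So $F(S_i)$ is closed and convex. By Lemma 2.5 the same holds for $Sol$, and $\bar x$ is well defined.

Put $E_j=\sum_{i\le j}2^{-i-2}(1-\kappa_i)^2\|z_j-v_{j,i}\|^2$. Convexity, (3.18) and (3.9) give
$$\|t_j-z_j\|^2\le E_j,\quad\|t_j-\bar x\|^2\le\|z_j-\bar x\|^2-E_j,\quad\|z_j-\bar x\|\le\|u_j-\bar x\|+3\epsilon_j.\tag{3.19}$$
Hence
$$\|u_{j+1}-\bar x\|\le(1-(1-\tau)\delta_j)\|u_j-\bar x\|+\delta_j\big(\|\phi(\bar x)-\bar x\|+3\epsilon_j/\delta_j\big).$$
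It follows that $(u_j)$, $(z_j)$ and $(t_j)$ are bounded.

Let $R_j=\|P_Cu_j-\bar x\|+3\epsilon_j$, and let $K$ be the distortion on $C(\bar x,\sup_jR_j)$. Apply Theorem 3.6 to the $j$th run with $\varepsilon=2cLR_j\sqrt{1+\log K}/n_j$. Since $n_j\ge\epsilon_j^{-2}$, we have $\varepsilon\le L\epsilon_j$ for large $j$. The first term of (3.10) is at most $n_j/2$. By Lemma 2.3(4), $\rho(P_Cu_j)=O(n_j\epsilon_j^2)$, so the second term is $O(\sqrt{n_j/\epsilon_j})=o(n_j)$. Thus, for large $j$, the run contains a point of residual at most $\varepsilon$. Using Lemma 2.3(4) again, we get
$$\rho(z_j)=O(R_j/n_j).\tag{3.20}$$

For $y\in C$, let $K'$ be the distortion on $\{y,z_1,z_2,\dots\}$. By (2.1), Lemma 2.3(2) and (3.20),
$$f(y,z_j)\le K'\max\{0,-f(z_j,y)\}\to0.$$
Weak lower semicontinuity of $f(y,\cdot)$ and Lemma 2.5 show that every weak cluster point of $(z_j)$ lies in $EP(f)$.

Put $a_j=\|u_j-\bar x\|^2$. From (3.17), (3.19) and $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, there is a constant $c'$ such that
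$$a_{j+1}\le(1-(1-\tau^2)\delta_j)a_j+\delta_jb_j,$$
where
$$b_j=\frac{c'\epsilon_j-(1-\delta_j)E_j}{\delta_j}+2\langle\phi(\bar x)-\bar x,u_{j+1}-\bar x\rangle.$$

Suppose that $b_j\ge b>0$ along a subsequence, on which we may also assume $z_j\rightharpoonup z$. Along it, $E_j=O(\delta_j)$. Hence $z_j-v_{j,i}\to0$ for each $i$, and $u_{j+1}-z_j\to0$. By (C2) and the preceding paragraph, $z\in Sol$. The characterization of the projection then gives $b\le2\langle\phi(\bar x)-\bar x,z-\bar x\rangle\le0$, a contradiction.

Thus $\limsup b_j\le0$, and Lemma 2.6 yields $u_j\to\bar x$. By (3.19), $z_j\to\bar x$. Finally, $R_j\to0$ and $n_1+\dots+n_j\le2n_j$, so (3.20) gives the stated rate. □

**Remark 3.12** (i) Algorithm 3.1 is unchanged if $f(x,y)$ is multiplied by any positive function of $x$: the minimizers are the same, and the tests in Step 2 are homogeneous. Suppose that $f(x,y)=\sigma(x)h(x,y)$, where $h$ is monotone, satisfies (A1)–(A3) and has a solution. Then (3.10) holds with $K=1$ for the residual of $h$, however irregular $\sigma>0$ is.

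(ii) Theorem 3.8 shows that no bound $O(LR/\varepsilon)$ with an absolute constant can hold for all pseudomonotone problems.

(iii) In comparison with [14], Theorem 3.11 requires finite distortion on bounded sets, and its subproblems are posed on $C$ intersected with a ball. It gives a rate for the equilibrium residual, and it assumes neither continuity of $f(\cdot,y)$ nor $\sup_i\kappa_i<1$. It gives no rate for the fixed point residuals.

## 4 Examples

The following examples are analytic and describe the scope of the hypotheses.

**Example 4.1** Consider a bifunction of Nash–Cournot type,
$$f(x,y)=\langle Px+Qy+q,y-x\rangle,$$
with $Q$ symmetric and positive semidefinite. In [14, Example 4.1], $Q-P$ is negative semidefinite, which makes $f$ monotone. Assume only that $f$ is pseudomonotone on $C$, and put $Ax=(P+Q)x+q$. Then
$$f(x,y)=f_A(x,y)+\langle Q(y-x),y-x\rangle.$$
Since $f_A\le f$, the bifunction $f_A$ is pseudomonotone, and first-order optimality gives $EP(f)=EP(f_A)$. If $C$ is bounded with nonempty interior, Corollary 3.10 solves the problem in $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ iterations.

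**Example 4.2** Let $Ax=(3-\|x\|)x$ on $C=B(0,t)\subset\ell_2$, where $t<3$. The case $t=1$ is [14, Example 4.2]. The function $g(x)=3/(3-\|x\|)$ is a weight, so $K(f_A,C)\le3/(3-t)$.

For $t>3/2$, the radial derivative $A'=3-2\|x\|$ takes negative values arbitrarily close to zero, so $A$ is not monotone. Nor does it satisfy
$$\langle Ax-Ay,x-y\rangle\ge-\mu\|Ax-Ay\|^2$$
for any $\mu$, since this would imply $A'\ge-\mu(A')^2$. Thus the hypotheses of [3, 15] fail, whereas Theorem 3.6 gives the order $\varepsilon^{-1}$.

**Example 4.3** Let $\varphi\ge0$ be convex and $\psi>0$ concave, both differentiable, and put $A=\nabla(\varphi/\psi)$. Then
$$\psi(x)^2\langle Ax,y-x\rangle\le\psi(x)\varphi(y)-\varphi(x)\psi(y).$$
The right side is antisymmetric, so $\psi^2$ is a weight and $K(f_A,X)\le(\sup_X\psi/\inf_X\psi)^2$. When $A$ is Lipschitz, the distortion factor in (3.10) is therefore at most $\sqrt{1+2\log(\sup\psi/\inf\psi)}$.

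**Example 4.4** Finite distortion is a restriction. On $[-1,1]$, let $Ax=x^3(x^2+\sin^2(1/x))$ for $x\ne0$, and $A0=0$. This operator is Lipschitz, and it is pseudomonotone because it has the sign of $x$. The descending chain $x_0=1/(n\pi)$, $x_1=1/(n\pi+\pi/2)$ has gain $Ax_1/Ax_0$, which tends to infinity with $n$. Hence $K=\infty$, and only the second bound of Theorem 3.6 applies.

## 5 Conclusion

For pseudomonotone equilibrium problems with a Lipschitz-like bifunction of finite distortion, a self-adaptive inertial method attains the same order $\varepsilon^{-1}$ as for monotone problems. In infinite dimensions and for small $\varepsilon$, the cost of distortion $K$ is a factor of exact order $\sqrt{1+\log K}$. The method covers all affine pseudomonotone variational inequalities on bounded closed convex sets with nonempty interior, at an extra factor $\sqrt{\log(1/\varepsilon)}$. Combined with a viscosity step, it converges strongly to a common solution of equilibrium and fixed point problems.

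Our estimates concern the best iterate and assume exact solution of the subproblems. The exact complexity remains undetermined when $\log K$ exceeds a constant multiple of $(LR/\varepsilon)^{2/5}$.
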